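# Two Layers of Contextualized Equivariant Positional Encoding Capture Probabilistic Logspace

Claude

*Autonomous unpublished manuscript*

## Abstract

Positional encodings that are updated from the context let transformers of constant depth run richer algorithms. Zhu et al. (2025) introduced such an encoding, TAPE, and showed that four equivariant layers solve an $\mathsf{NC}^1$-complete problem. Later work on the same mechanism reached $\mathsf{PNC}^1$, a subclass of deterministic logspace. We show that one fixed two-layer TAPE transformer solves, under $\mathsf{AC}^0$ reductions, every problem in unbounded-error probabilistic logspace $\mathsf{PL}$. This includes directed reachability and the sign of the determinant. With logarithmic precision, the same network solves every problem in quantum logspace $\mathsf{BQL}$. The construction uses the harmonics of a single rotary frequency as memory addresses. We prove matching upper bounds at every constant depth, for a family of architectures containing both the original construction and ours. Within this family, two layers are necessary unless $\mathsf{TC}^0=\mathsf{PL}$.

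## 1 Introduction

Attention finds information in a sequence by its content or by its position. When positions are fixed in advance, a transformer of constant depth stays within the circuit class $\mathsf{TC}^0$ (Merrill & Sabharwal, 2023; Chiang, 2025). It is therefore not expected to track states or follow long chains of references.

Zhu et al. (2025) proposed TAPE, in which each layer rewrites the positional encodings subject to permutation and orthogonal equivariance. Their main theorem (Theorem 4.1), which builds on Yang et al. (2025), gives a TAPE transformer of constant depth and width for an $\mathsf{NC}^1$-complete problem. It has four layers, one of which aggregates positions through the inverse of a triangular score matrix.

That inverse evaluates a linear recurrence of constant dimension. Merrill et al. (2026a) showed that such recurrences solve $\mathsf{PNC}^1$-complete problems and also lie within $\mathsf{PNC}^1$. The mechanism thus supplies a few registers, whereas a general computation graph calls for a growing memory that can be read and written by address.

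We show that positional encoding can supply this memory, with no growth in width or depth. The paper makes three contributions.

- We raise the TAPE theorem from $\mathsf{NC}^1$, past $\mathsf{PNC}^1$, to $\mathsf{PL}\supseteq\mathsf{NL}$, and lower the depth from four to two. The network keeps the causal mask, a finite vocabulary, a single triangular inverse and both equivariances.
- We show that the construction preserves conditioning. With logarithmic precision it solves all of $\mathsf{BQL}\supseteq\mathsf L$.
- We prove that both classes are optimal for the family we study. We also show that the nonlinear score, the inverse and the second layer are each needed, unless complexity classes collapse.

## 2 Preliminaries

### 2.1 Contextualized Positional Encoding

A sequence of length $N$ has token features $x_i\in\mathbb R^C$ and positional encodings $e_i\in\mathbb R^{L\times R}$. Let $M$ be the causal mask, and let $M^\circ$ be $M$ with its diagonal set to zero. A TAPE *score* has the form
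$$S_{ij}=(W_Qx_i)^\top\phi(e_ie_j^\top)(W_Kx_j).\tag{1}$$

Each layer applies two maps to its input. *Token mixing* $f$ is softmax attention with a score (1), followed by a feedforward map. *Position contextualization* $g$ computes
$$\tilde e_i=\sum_jB_{ij}U_Ve_j\tag{2}$$
and multiplies the result on the left by a matrix $\psi$ that depends on the token feature. Residual connections are optional. For every permutation matrix $\Pi$ and orthogonal matrix $O$, the maps must satisfy
$$\begin{aligned}f(\Pi X,\Pi EO,\Pi M\Pi^\top)&=\Pi f(X,E,M),\\ g(\Pi X,\Pi EO,\Pi M\Pi^\top)&=\Pi g(X,E,M)O.\end{aligned}\tag{3}$$

Zhu et al. allow any equivariant weights $B$, which could conceal an arbitrary computation. We allow only the two forms that their construction uses: the masked softmax of a score, and the *triangular inverse*
$$B=(I+M^\circ\odot S)^{-1}.\tag{4}$$
(They write $M$ here, but the Householder recursion in their proof corresponds to $M^\circ$.) Our family, specified in Appendix B.1.1, is thus a restriction of theirs.

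### 2.2 Complexity Classes and Precision

All circuits are logspace-uniform. $\mathsf{PNC}^1$ consists of the positivity tests for arithmetic circuits over $\mathbb Z$ of fan-in two and logarithmic depth (Caussinus et al., 1998). $\mathsf{PL}$ is probabilistic logspace with unbounded error, and $\mathsf{BQL}$ is quantum logspace with bounded error. The known inclusions are
$$\mathsf{TC}^0\subseteq\mathsf{NC}^1\subseteq\mathsf{PNC}^1\subseteq\mathsf L\subseteq\mathsf{NL}\subseteq\mathsf{PL},\qquad \mathsf L\subseteq\mathsf{BQL}\subseteq\mathsf{PL}.$$

Let $F(u)$ be the scalar output of a transformer at the last token of $u$. We say that $F$ *solves* a language $\mathcal L$ if some $\mathsf{AC}^0$ map $\rho$ satisfies $F(\rho(y))>0$ for $y\in\mathcal L$ and $F(\rho(y))<0$ otherwise. Our reductions are *projections*: each token depends on at most one bit of $y$.

Let $\mu(u)$ be the maximum of $4$, $N$, $1/|F(u)|$ and the absolute values of all numbers in the forward pass, including the entries of $B$. Lemma B.7 shows that $O(\log\mu)$ bits per number preserve the answer. The precision is *polynomial* if $\mu(\rho(y))\le2^{\mathrm{poly}(|y|)}$, and *logarithmic* if $\mu(\rho(y))\le\mathrm{poly}(|y|)$.

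## 3 Our Approach

### 3.1 Motivations and Design Principles

**Tokens as Instructions.** Applying (4) is forward substitution. Each position reads earlier results through its query and offers its own result through its key. A channel on which $\phi$ is constant therefore acts as a register, and a token acts as an instruction that adds a multiple of one register to another.

**Harmonics as Addresses.** A rotary encoding (Su et al., 2024) gives the inner product $\cos\theta(i-j)$. Applying an activation $\sigma$ yields
$$h(\theta(i-j))=\sum_{\nu\in\mathbb Z}c_\nu e^{\mathrm i\nu\theta(i-j)},\qquad h(\alpha):=\sigma(\cos\alpha).\tag{5}$$
A polynomial $\sigma$ has finitely many harmonics, while ReLU has infinitely many. We store a number by writing a burst of values that oscillates at one harmonic, and retrieve it by correlating a burst of reads with that harmonic. A binomial envelope makes the interference between addresses exponentially small.

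### 3.2 A Two-Layer Transformer

We define the network $F_{\sigma,\theta}$. It has five channels, $\mathsf{one},\mathsf{acc},\mathsf{sum},\mathsf{tmp},\mathsf{mem}$, with basis vectors $\delta_{\mathsf{one}},\dots,\delta_{\mathsf{mem}}\in\mathbb R^5$. Put $\Lambda=\{0,\pm\frac12,\pm1\}$.

**Embedding and Initialization.** The vocabulary consists of $\mathsf{bos}$, $\mathsf{eos}$ and the instructions $[\mathsf d\mathrel{+}=\lambda\,\mathsf s]$, where $\lambda\in\Lambda$ and $\mathsf s,\mathsf d$ are channels with $\mathsf d\neq\mathsf{one}$. Each token is embedded as $x=(q,k,v)\in\mathbb R^{11}$:

| Token | $q$ | $k$ | $v$ |
|---|---|---|---|
| $\mathsf{bos}$ | $0$ | $\delta_{\mathsf{one}}$ | $1$ |
| $[\mathsf d\mathrel{+}=\lambda\,\mathsf s]$ | $\lambda\delta_{\mathsf s}-\delta_{\mathsf{one}}$ | $\delta_{\mathsf d}$ | $0$ |
| $\mathsf{eos}$ | $\delta_{\mathsf{acc}}-\delta_{\mathsf{one}}$ | $0$ | $-1$ |

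Positions start from the rotary frequencies $0$ and $\theta$:
$$e_i=\begin{pmatrix}1&0\\ \cos\theta i&\sin\theta i\end{pmatrix}.$$

**Position Contextualization.** The first layer leaves the token features unchanged. It applies (2) and (4), without residual connections, with
$$W_Qx=-q,\quad W_Kx=k,\quad\phi(G)=\operatorname{diag}(1,1,1,1,\sigma(G_{22})),\quad U_V=\operatorname{diag}(1,0),\quad\psi=I.$$

**Token Mixing.** The second layer is one softmax head with $W_Qx=-v$, $W_Kx=k_{\mathsf{one}}$, $\phi(G)=G_{11}$ and value $v$. Its output at position $N$ is $F_{\sigma,\theta}(u)$.

**Proposition 3.1.** *Every layer of our family, and hence of $F_{\sigma,\theta}$, satisfies (3).*

Indeed, replacing $E$ by $EO$ preserves all scores, and positions are only ever multiplied on the left. A permutation conjugates $S$, $M$ and $M^\circ$, so it conjugates both the softmax matrix and the inverse.

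## 4 Theoretical Analysis

**Benefits of Harmonic Addressing.** A *spline* is a continuous piecewise polynomial on $[-1,1]$ with finitely many pieces and rational breakpoints and coefficients.

**Theorem 4.1 (Representational Power of Two Layers).** *Let $\theta=1$ or $\theta=\arccos\frac35$. Let $\sigma$ be a non-polynomial spline, such as ReLU, or one of exp, sigmoid, tanh and SiLU.*

1. *$F_{\sigma,\theta}$ solves every language in $\mathsf{PL}$ with polynomial precision.*
2. *If $\sigma$ is a spline, $F_{\sigma,\theta}$ solves every language in $\mathsf{BQL}$ with logarithmic precision.*
3. *If $\sigma=\mathrm{ReLU}$ and $\theta=\arccos\frac35$, the sign of $F_{\sigma,\theta}$ decides every instance of a problem that is $\mathsf{PL}$-complete under $\mathsf{AC}^0$ reductions.*

The weights depend on neither the language nor the input length. The proof shows that the first layer can solve triangular linear systems of any size, losing only a polynomial factor in conditioning when $\sigma$ is a spline. Since $\mathsf{NC}^1\subseteq\mathsf{PL}$, the result contains Theorem 4.1 of Zhu et al. It goes strictly beyond $\mathsf{PNC}^1$ unless $\mathsf{PNC}^1=\mathsf L=\mathsf{NL}=\mathsf{PL}$.

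**Importance of Nonlinearity and Depth.** Further layers add no power, while each ingredient of the construction matters.

**Theorem 4.2 (Limits at Every Constant Depth).** *Suppose that a transformer in our family solves $\mathcal L$ with polynomial precision. Then:*

1. *$\mathcal L\in\mathsf{PL}$;*
2. *$\mathcal L\in\mathsf{BQL}$ if the precision is logarithmic;*
3. *$\mathcal L\in\mathsf{PNC}^1$ if $\phi$ is a polynomial in every triangular inverse;*
4. *$\mathcal L\in\mathsf{TC}^0$ if there is no triangular inverse, or only one layer.*

The inverse of Zhu et al. has a linear $\phi$. By part 3, no fixed stack of such inverses and softmax layers passes $\mathsf{PNC}^1$. The two theorems together give the following.

**Corollary 4.3 (Exact Characterization).** *The family solves exactly $\mathsf{PL}$ with polynomial precision and exactly $\mathsf{BQL}$ with logarithmic precision. The two-layer network $F_{\mathrm{ReLU},1}$ attains both classes.*

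## 5 Conclusion

One nonlinear score inside one triangular inverse turns a rotary encoding into an addressable memory, and two layers then have the power of any constant depth. These results concern representation rather than learning, and our input encodings have polynomial length of large degree. Like the original theorem, ours relies on the inverse (4). The softmax position update used in the experiments of Zhu et al. has no inverse and falls under Theorem 4.2(4).

## A More Related Work

**Expressivity beyond $\mathsf{TC}^0$.** Merrill et al. (2026a) simulate weighted automata with four DeltaNet layers, and Siems et al. (2026) use three layers of a related model. Mohri (2026) bounds transformers coupled to weighted automata by $\mathsf{PNC}^1$, and padded hybrid models recognize all of $\mathsf{NC}^1$ (Merrill et al., 2026b). Harder problems have been reached with other resources, such as logarithmic depth (Merrill & Sabharwal, 2025) or recurrences that are nonlinear in the state (Merrill et al., 2026a).

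**Nonlinear Scores inside an Inverse.** This architectural idea is not ours. Fagnou et al. (2024) use the resolvent of a softmax matrix to sum over paths. DeltaFormer (Zhong et al., 2025) places a kernel inside the delta rule and studies its expressivity. Our contributions are the harmonic memory, which works at fixed width over a fixed vocabulary, and the exact characterizations.

**Techniques from Complexity Theory.** The hardness of matrix inversion is classical (Cook, 1985; Allender & Ogihara, 1996). Its connection to quantum logspace is due to Ta-Shma (2013), Fefferman & Lin (2018) and Fefferman & Remscrim (2021). Linear register programs come from Ben-Or & Cleve (1992), and our addressing is a form of frequency-division multiplexing. The upper bounds use rational approximation as in Newman (1964), Beigel et al. (1995) and Ogihara (1998), and the random shifts of Saks & Zhou (1999). Theorem 4.2(4) adapts Chiang (2025).

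## B Deferred Proofs

**Notations.** The norm $\|\cdot\|$ is the maximum absolute row sum, and $\langle\alpha\rangle$ is the distance from $\alpha$ to $2\pi\mathbb Z$. If $\|A^{-1}\|\|\Delta\|\le\frac12$, the Neumann series gives
$$\|(A+\Delta)^{-1}\|\le2\|A^{-1}\|,\qquad\|(A+\Delta)^{-1}-A^{-1}\|\le2\|A^{-1}\|^2\|\Delta\|.\tag{6}$$
We use five published facts.

- **(F1)** Iterated sums, iterated products and division of integers are in uniform $\mathsf{TC}^0\subseteq\mathsf L$ (Hesse et al., 2002).
- **(F2)** A $\mathsf{GapL}$ function is the number of accepting paths minus the number of rejecting paths of a polynomial-time nondeterministic logspace machine. $\mathsf{PL}$ consists of the sets on which a $\mathsf{GapL}$ function is positive. $\mathsf{GapL}$ contains the logspace-computable integer functions and is closed under subtraction and uniform sums and products of polynomially many terms (Allender & Ogihara, 1996).
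- **(F3)** $\mathsf{BQL}$ permits intermediate measurements and classical control. Each of its languages is nevertheless decided, with error at most $\frac13$, by measuring the first qubit after a unitary circuit acts on $O(\log|y|)$ zero qubits, where the circuit is generated from $y$ in logspace (Fefferman & Remscrim, 2021). The gates may be taken to be Hadamard and $\operatorname{diag}(1,1,1,\mathrm i)$ (Kitaev, 1997; van Melkebeek & Watson, 2012).
- **(F4)** If an $n\times n$ matrix and its inverse have norm $\mathrm{poly}(n)$, the entries of the inverse can be approximated within any $1/\mathrm{poly}(n)$ in bounded-error quantum logspace (Ta-Shma, 2013).
- **(F5)** For both of our frequencies, there is a constant $\tau$ with $\langle j\theta\rangle\ge(2j)^{-\tau}$ for all $j\ge1$. For $\theta=1$ this follows from Mahler (1953). For $\theta=\arccos\frac35$ it follows from Baker & Wüstholz (1993), since $(3+4\mathrm i)/5$ is algebraic and is not a root of unity.

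### B.1 Formal Statement and Proof for Theorem 4.1

#### B.1.1 Architectural Family

A *local map* is a fixed straight-line program with rational constants and the operations $+$, $\times$, reciprocal, ReLU and exp. All activations in Theorem 4.1 are local maps on $[-1,1]$.

A transformer in our family has a fixed number of layers as in Section 2.1, with fixed dimensions and rational weights and token embeddings. The maps $\phi$ and $\psi$ and the feedforward maps are local, and each score may have its own parameters. The initial $e_i$ depends only on $i$ and can be approximated to $p$ bits in space $O(\log(i+p))$. Our initialization qualifies by power series and (F1), using $\arccos\frac35=2\arctan\frac12$. The upper bounds also allow any fixed number of heads.

The forward pass consists of a constant number $d$ of *stages*, each producing an array of $O(N^2)$ numbers. A stage loads embeddings or constants, applies one local operation entrywise, forms sums of at most $N$ entries, takes a masked softmax, or takes an inverse (4). The numbers counted in $\mu$ are the entries of these arrays.

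#### B.1.2 Program Sign Problem

A *program* $u$ consists of $\mathsf{bos}$, a list of instructions, and $\mathsf{eos}$. Write $r_{\mathsf s}(i)$ for the content of channel $\mathsf s$ just before position $i$. The register $\mathsf{one}$ holds $1$, and $\mathsf{acc},\mathsf{sum},\mathsf{tmp}$ start at $0$.

An instruction $[\mathsf d\mathrel{+}=\lambda\,\mathsf s]$ at position $i$ *transfers* the amount $w_i=\lambda r_{\mathsf s}(i)$. If $\mathsf d\ne\mathsf{mem}$, this amount is added to $\mathsf d$. The memory channel reads
$$r_{\mathsf{mem}}(i)=\sum_{j<i:\ u_j\text{ has destination }\mathsf{mem}}h(\theta(i-j))\,w_j.\tag{7}$$
Let $\operatorname{val}(u)$ be the final content of $\mathsf{acc}$. The *program sign problem* asks whether $\operatorname{val}(u)>0$.

The coefficients in (5) are real and satisfy $c_\nu=c_{-\nu}$. We call a local map $\sigma$ on $[-1,1]$ *rich* if there are polynomials $K(n)$ and $p(n)$, with positive integer values, such that for every $n\geq1$
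$$\#\{\nu\in[K]:|c_\nu|\ge\gamma\}\ge n,\qquad\sum_{|\nu|>K}|c_\nu|\le\gamma/8.\tag{8}$$
Here either $\gamma=2^{-p(n)}$ or $\gamma=1/p(n)$. In the second case $\sigma$ is *strongly rich*. For a rich $\sigma$, fix an integer $\Gamma\ge\max(1,\sum_\nu|c_\nu|)$.

#### B.1.3 Main Result and Proof

**Theorem B.1.** *Let $\sigma$ be rich and let $\theta\in\{1,\arccos\frac35\}$. Every program $u$ of length $N$ satisfies*
$$F_{\sigma,\theta}(u)=\frac{e^{\operatorname{val}(u)}-1}{e^{\operatorname{val}(u)}+N-1}.\tag{9}$$
*Moreover, let $T\in\Lambda^{n\times n}$ be strictly lower triangular and put $Z=(I-T)^{-1}$. There is a program $u_T$ of length $\mathrm{poly}(n)$ such that:*

*(a) each entry $T_{ab}$ with $b<a$ determines one token, and the positions of these tokens and all other tokens are computable from $n$ in space $O(\log n)$;*

*(b) $|\operatorname{val}(u_T)-Z_{n1}|\le\frac12$;*

*(c) the entries of $B$ on input $u_T$ are bounded by $\mathrm{poly}(n,1/\gamma,\|Z\|)$.*

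*Proof.* We first evaluate the network and then build the program.

**The First Layer.** Put $w=B\mathbf 1$. By (4),
$$w_i=1+\sum_{j<i}q_i^\top\operatorname{diag}\big(1,1,1,1,h(\theta(i-j))\big)k_j\,w_j.\tag{10}$$
Thus $w_1=1$. Only $\mathsf{bos}$ has a key in channel $\mathsf{one}$, so for $i>1$ the term $-\delta_{\mathsf{one}}$ of $q_i$ cancels the leading $1$. By induction, $w_i$ is the amount transferred by instruction $i$, and $w_N=\operatorname{val}(u)$. The new positional encoding is $\operatorname{diag}(w_i,0)$.

**The Second Layer.** At position $N$, the score of $\mathsf{bos}$ is $w_Nw_1=\operatorname{val}(u)$ and all other scores are zero. The only nonzero values are $1$ at $\mathsf{bos}$ and $-1$ at $\mathsf{eos}$. This proves (9).

**Parameters.** Take $K$ and $\gamma$ from (8), and set
$$\varepsilon=16^{-n},\qquad\eta=\frac{\gamma\varepsilon}{18\Gamma},\qquad D=64K^2\lceil\log_2(1/\eta)\rceil.$$
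Let $P$ and $J$ be the least integers with $(2D+1)2^{-P}\le\eta$ and $2^J>9/\gamma$. The numbers $D,P,J$ are $\mathrm{poly}(n)$, and $2^J\le18/\gamma$. Lemma B.3 gives an integer $\ell=\mathrm{poly}(n)$ with
$$\ell\ge10(J+P),\qquad\omega:=\langle\ell\theta\rangle\in\Big[\frac1{2K},\frac1K\Big].$$

The $t$-th access to $\mathsf{mem}$ will occur at position $\ell t$. Since $h$ is even and $2\pi$-periodic, the coefficient in (7) between accesses $t<t'$ is $h(\omega(t'-t))$.

Divide the accesses into consecutive *blocks* $I_{ab}$ of length $2D+1$, indexed by $1\le b\le a\le n$ in lexicographic order. Block $I_{aa}$ writes unknown $a$. For $b<a$, block $I_{ab}$ reads unknown $b$.

**Addresses.** For a block $I$ with center $t_I$ and for $\nu\in[K]$, define the *filter*
$$\chi_{\nu,I}(t)=4^{-D}\binom{2D}{D+t-t_I}\cos(\nu\omega t)\quad(t\in I),$$
extended by zero. It satisfies $\|\chi_{\nu,I}\|_1\le1$. For finitely supported real sequences put
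$$H(\chi',\chi)=\sum_{t',t}\chi'(t')\chi(t)\,h(\omega(t'-t)),$$
so that $|H(\chi',\chi)|\le\Gamma\|\chi'\|_1\|\chi\|_1$.

Approximate each $H(\chi_{\nu,I'},\chi_{\nu,I})$ within $\gamma/16$. Keep $\nu$ if, for all pairs of blocks, the approximation has modulus at least $3\gamma/16$. By Lemma B.2 and (8), at least $n$ indices are kept. Let $\nu_1,\dots,\nu_n$ be the first $n$. For these indices the true values have modulus at least $\gamma/8$. Define
$$\mathrm{wr}^*_a=\chi_{\nu_a,I_{aa}},\qquad\mathrm{rd}^*_{ab}=\frac{\chi_{\nu_b,I_{ab}}}{H(\chi_{\nu_b,I_{ab}},\mathrm{wr}^*_b)}.$$
Then $\|\mathrm{rd}^*_{ab}\|_1\le8/\gamma$ and $H(\mathrm{rd}^*_{ab},\mathrm{wr}^*_b)=1$. For $c\ne b$, Lemma B.2 gives $|H(\mathrm{rd}^*_{ab},\mathrm{wr}^*_c)|\le8\Gamma\eta/\gamma$.

Within its block, replace each coefficient by a multiple of $2^{-P}$ at distance at most $2^{-P}$. Call the resulting filters $\mathrm{wr}_a$ and $\mathrm{rd}_{ab}$. Each filter moves by at most $\eta$ in $\ell_1$ norm, so each value of $H$ above moves by at most $\Gamma\eta(2+8/\gamma)\le10\Gamma\eta/\gamma$. Hence
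$$\big|H(\mathrm{rd}_{ab},\mathrm{wr}_c)-\mathbb 1[b=c]\big|\le\varepsilon.\tag{11}$$
All rounded filters have $\ell_1$ norm at most $9/\gamma<2^J$.

**The Program.** To *clear* a register $\mathsf d$ is to execute $[\mathsf d\mathrel{+}=-\mathsf d]$. Each filter coefficient has the form $\kappa=\sum_{j=-P}^{J-1}\kappa_j2^j$ with $\kappa_j\in\{0,\pm1\}$. The following routine $\mathrm{Mul}(\kappa)$ adds $\kappa\cdot\mathsf{tmp}$ to $\mathsf{sum}$ using $3J+2P+1$ tokens.

- Execute $[\mathsf{tmp}\mathrel{+}=\mathsf{tmp}]$ a total of $J$ times.
- For $j=J-1,\dots,-P$, execute $[\mathsf{tmp}\mathrel{+}=-\frac12\mathsf{tmp}]$ and then $[\mathsf{sum}\mathrel{+}=\kappa_j\mathsf{tmp}]$.
- Clear $\mathsf{tmp}$.

The program $u_T$ begins with $\mathsf{bos}$ and $[\mathsf{acc}\mathrel{+}=\mathsf{one}]$. It then does the following for $a=1,\dots,n$.

1. For each $b<a$ in order:
   - for each $t\in I_{ab}$, execute $[\mathsf{tmp}\mathrel{+}=\mathsf{mem}]$ and $\mathrm{Mul}(\mathrm{rd}_{ab}(t))$;
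   - then execute $[\mathsf{acc}\mathrel{+}=T_{ab}\,\mathsf{sum}]$ and clear $\mathsf{sum}$.
2. For each $t\in I_{aa}$, execute $[\mathsf{tmp}\mathrel{+}=\mathsf{acc}]$, $\mathrm{Mul}(\mathrm{wr}_a(t))$ and $[\mathsf{mem}\mathrel{+}=\mathsf{sum}]$, and clear $\mathsf{sum}$.
3. If $a<n$, clear $\mathsf{acc}$. Otherwise end with $\mathsf{eos}$.

At most $6J+4P+5<\ell$ tokens lie before the first access or between consecutive accesses. Insert copies of $[\mathsf{tmp}\mathrel{+}=0\cdot\mathsf{tmp}]$ before each access so that access $t$ lands at position $\ell t$. The total length is $\mathrm{poly}(n)$.

The filters depend only on $n$. Computing them requires polynomially many bits of binomial coefficients, cosines and values of $\sigma$, followed by sums, products and division by numbers of modulus at least $\gamma/8$. The intermediate values of $\sigma$ are bounded on $[-1,1]$ by compactness. Power series and (F1) therefore perform all of this in space $O(\log n)$, which proves (a).

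**Accuracy.** Let $z_a$ be the content of $\mathsf{acc}$ at the start of step 2 in round $a$. That step writes the amounts $\mathrm{wr}_a(t)z_a$. During step 1 of round $a$, exactly the blocks $I_{cc}$ with $c<a$ have been written. Thus (7) gives
$$z_a=\mathbb 1[a=1]+\sum_{c<a}\tilde T_{ac}z_c,\qquad\tilde T_{ac}=\sum_{b<a}T_{ab}H(\mathrm{rd}_{ab},\mathrm{wr}_c).$$
Set $\tilde T_{ac}=0$ for $c\ge a$. By (11), $\|\tilde T-T\|\le n^2\varepsilon\le4^{-n}$. Induction on the rows of $Z=I+TZ$ gives $\|Z\|\le2^{n-1}$. Now (6) yields
$$\|(I-\tilde T)^{-1}\|\le2\|Z\|,\qquad\|(I-\tilde T)^{-1}-Z\|\le\tfrac12.\tag{12}$$
Since $\operatorname{val}(u_T)=z_n$, this proves (b).

**Conditioning.** For $j\ge2$, column $j$ of $B$ solves (10) with the leading $1$ replaced by $\mathbb 1[i=j]$. It therefore lists the transfers of a modified run, in which $\mathsf{one}$ holds $0$ and token $j$ transfers one extra unit. Consider such a run, or the ordinary run, and define $z_a$ as above.

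The register $\mathsf{tmp}$ is cleared after each call of $\mathrm{Mul}$, and $\mathsf{sum}$ is cleared each time its content is passed on. A unit present in $\mathsf{tmp}$ at any point of a call contributes at most $2^J$ to $\mathsf{sum}$. Consequently:

- each amount written in block $I_{aa}$ is within $2^J$ of $\mathrm{wr}_a(t)z_a$, even if the extra unit enters $\mathsf{acc}$ during step 2;
- block $I_{ab}$ adds to $\mathsf{acc}$ an amount within $2^J$ of $T_{ab}\sum_t\mathrm{rd}_{ab}(t)\,r_{\mathsf{mem}}(\ell t)$;
- any other contribution to $z_a$ is at most $1$.

It follows that $z=\tilde Tz+\xi$, where
$$|\xi_a|\le1+n2^J(1+9N\Gamma/\gamma).$$
By (12), each $|z_a|$ is at most $\mathrm{poly}(n,1/\gamma,\|Z\|)$. A bound of the same form then holds for the written amounts, hence for $r_{\mathsf{mem}}$, and hence for all registers and transfers. This bounds $B\mathbf 1$ and columns $2,\dots,N$ of $B$. Subtraction bounds the first column, proving (c). ∎

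*Proof of Theorem 4.1.* By Lemma B.4, every listed activation is rich and the splines are strongly rich. Given $\mathcal L$, compose the map $y\mapsto T$ of Lemma B.5 with $T\mapsto u_T$. By (a), this is a logspace-uniform projection.

By (b), $\operatorname{val}(u_T)\ge\frac12$ if $y\in\mathcal L$, and $\operatorname{val}(u_T)\le-\frac12$ otherwise. Equation (9) then gives the correct sign, with $|F_{\sigma,\theta}(u_T)|\ge1/(4N)$. Every number in the forward pass is polynomially bounded in $N$ and $\max_{ij}|B_{ij}|$. By (c), $\mu\le\mathrm{poly}(n,1/\gamma,\|Z\|)$. This is always $2^{\mathrm{poly}(|y|)}$, and it is $\mathrm{poly}(|y|)$ for a spline and a language in $\mathsf{BQL}$. Parts 1 and 2 follow.

For part 3, the network decides the program sign problem by (9), and we have just shown that this problem is $\mathsf{PL}$-hard. Since $\cos\theta t=\operatorname{Re}(3+4\mathrm i)^t/5^t$, the first-layer matrix $2\cdot5^NS$ is integral and computable in logspace. We have
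$$\operatorname{val}(u)=\sum_{j=0}^{N-1}\big[(-M^\circ\odot S)^j\mathbf 1\big]_N.$$
By Lemma B.6, $(2\cdot5^N)^N\operatorname{val}(u)$ is in $\mathsf{GapL}$. The problem is therefore in $\mathsf{PL}$. ∎

#### B.1.4 Auxiliary Results

**Lemma B.2 (Harmonic memory).** *Use the parameters above, and let $I,I'$ be any blocks. If $\nu,\nu'\in[K]$ are distinct, then $|H(\chi_{\nu',I'},\chi_{\nu,I})|\le\Gamma\eta$. If $\nu\in[K]$ and $|c_\nu|\ge\gamma$, then $|H(\chi_{\nu,I'},\chi_{\nu,I})|\ge\gamma/4$.*

*Proof.* Put $\hat\chi(\alpha)=\sum_t\chi(t)e^{\mathrm i\alpha t}$. Equation (5) and the binomial theorem give
$$H(\chi',\chi)=\sum_{l\in\mathbb Z}c_l\,\hat\chi'(l\omega)\overline{\hat\chi(l\omega)},\qquad\hat\chi_{\nu,I}(\alpha)=\frac12\sum_\pm e^{\mathrm i(\alpha\pm\nu\omega)t_I}\cos^{2D}\frac{\alpha\pm\nu\omega}2.$$
Since $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$, we have $\cos^{2D}(\alpha/2)\le e^{-D\omega^2/16}\le\eta$ whenever $\langle\alpha\rangle\ge\omega/2$.

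The points $l\omega$ with $|l|\le K$ lie in $[-1,1]$, so the open arcs of radius $\omega/2$ around them are disjoint modulo $2\pi$. It follows that $|\hat\chi_{\nu,I}|\le1$ everywhere, that $|\hat\chi_{\nu,I}|\le\eta$ outside the arcs around $\pm\nu\omega$, and that $|\hat\chi_{\nu,I}(\pm\nu\omega)-\frac12|\le\eta/2$.

If $\nu\ne\nu'$, one of the two transforms has modulus at most $\eta$ in every term of the series. This gives the first claim.

If $\nu=\nu'$, the product of the transforms is within $\eta$ of $\frac14$ for $l=\pm\nu$, and within $\eta$ of $0$ for the other $|l|\le K$. The terms with $|l|>K$ contribute at most $\gamma/8$. Thus $|H-c_\nu/2|\le\Gamma\eta+\gamma/8\le\gamma/4$. ∎

**Lemma B.3 (Spacing).** *Given positive integers $\ell_0$ and $K$, one can find in space $O(\log(\ell_0+K))$ an integer $\ell$ with $\ell_0\le\ell\le\mathrm{poly}(\ell_0,K)$ and $\langle\ell\theta\rangle\in[\frac1{2K},\frac1K]$.*

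*Proof.* By the pigeonhole principle, some $j\in[26K]$ has $\beta:=\langle j\ell_0\theta\rangle\le\frac1{4K}$. By (F5), $\beta\ge(52K\ell_0)^{-\tau}$. Some multiple $j'\beta$ with $j'\le1/\beta$ lies in $[\frac5{8K},\frac7{8K}]$, and it equals $\langle j'j\ell_0\theta\rangle$.

Now try $\ell=\ell_0,\ell_0+1,\dots$, approximating $\langle\ell\theta\rangle$ within $\frac1{16K}$. Stop when the approximation lies in $[\frac9{16K},\frac{15}{16K}]$. The search stops no later than $j'j\ell_0$, and its result is valid. ∎

**Lemma B.4 (Rich activations).** *Non-polynomial splines are strongly rich. The functions exp, sigmoid, tanh and SiLU are rich.*

*Proof.* Consider a sum $A_\nu=\sum_{j=1}^s\lambda_j\zeta_j^\nu$ with $s\geq1$, nonzero $\lambda_j$, and distinct $\zeta_j$ of modulus one. The vector $(A_\nu,\dots,A_{\nu+s-1})$ is the image of $(\lambda_j\zeta_j^\nu)_j$ under a fixed invertible Vandermonde matrix. Hence, among any $s$ consecutive indices, one has $|A_\nu|$ at least a fixed positive constant.

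For a non-polynomial spline, $h$ is continuous and piecewise smooth. It is not smooth, because $\cos$ has a smooth local inverse at each point of $(-1,1)$. Let $m\ge1$ be the least order at which a derivative of $h$ jumps. Integration by parts gives
$$c_\nu=\nu^{-m-1}\big(A_\nu+O(1/\nu)\big),$$
with one term of $A_\nu$ for each jump. Thus $n$ indices of size $O(n)$ have $|c_\nu|=\Omega(n^{-m-1})$, while the tail beyond $K$ is $O(1/K)$. So (8) holds with $1/\gamma$ and $K$ suitable multiples of $n^{m+1}$.

Sigmoid, tanh and SiLU are meromorphic, and each has poles, none of them in $[-1,1]$. The $c_\nu$ are the Laurent coefficients of $\sigma((\zeta+\zeta^{-1})/2)$ on the unit circle. Let $\varrho>1$ be the least modulus of a pole outside that circle, and let $m$ be the highest order of a pole of modulus $\varrho$. The residue theorem gives
$$c_\nu=\nu^{m-1}\varrho^{-\nu}\big(A_\nu+O(1/\nu)\big).$$
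Thus $n$ indices of size $O(n)$ have $|c_\nu|\ge2^{-O(n)}$, while the tail is $2^{-\Omega(K)}$. So (8) holds with $p$ and $K$ linear.

For exp and $\nu\ge0$, expanding the power series gives $c_\nu=\sum_{j\ge0}2^{-2j-\nu}/(j!\,(j+\nu)!)$. This lies between $2^{-\nu}/\nu!$ and $2^{1-\nu}$. Take the indices $1,\dots,n$, with $\gamma=2^{-2n^2}$ and $K=2n^2+5$. ∎

**Lemma B.5 (Configuration graphs).** *For $\mathcal L\in\mathsf{PL}$ there is a logspace-uniform projection from $y$ to a strictly lower triangular $T\in\Lambda^{n\times n}$, with $n=\mathrm{poly}(|y|)$, such that $Z_{n1}\ge1$ if $y\in\mathcal L$ and $Z_{n1}\le-1$ otherwise. For $\mathcal L\in\mathsf{BQL}$ one can also ensure $\|Z\|\le3n^2$.*

*Proof.* This is the standard path-sum argument. View $T_{ab}$ as the weight of an edge $b\to a$. Then $Z_{ab}$ is the total weight of the paths from $b$ to $a$. We pad all computations to a fixed polynomial number of steps.

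For $\mathsf{PL}$, take $G\in\mathsf{GapL}$ from (F2) and a machine with gap $2G-1$. The nodes are pairs of a time and a configuration, ordered by time, with the initial configuration as node $1$. Transitions have weight $1$. Accepting and rejecting final configurations lead to a last node $n$ with weights $1$ and $-1$. Each weight depends only on the input bit being scanned, and $Z_{n1}=2G(y)-1$.

For $\mathsf{BQL}$, let the deterministic machine in (F3) apply at most one gate per step, determined by its configuration. A node now consists of a time, a configuration, an entry of the density matrix, and a choice of real or imaginary part. Node $1$ represents the single nonzero entry of the initial state.

Edges follow the machine and carry the coefficients of conjugation by the current gate. These lie in $\{0,\pm\frac12\}$ for Hadamard, and in $\{0,\pm1\}$ for the diagonal gate and the identity. Again each weight depends only on the scanned bit. From any node the machine has at most one run, and unitary conjugation preserves the Frobenius norm. All path sums between these nodes therefore have modulus at most $1$.

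Add three nodes, each of which sums the real diagonal entries at the final time, with sign $+$ or $-$ according to whether the first qubit accepts. Let node $n$ sum these three. Then $Z_{n1}=3(2\Pr[\text{accept}]-1)$, and every entry of $Z$ has modulus at most $3n$. ∎

**Lemma B.6 (Matrix powers; standard).** *If a matrix of polynomial size has entries given by a $\mathsf{GapL}$ function, so do its powers of polynomial exponent.*

*Proof.* Guess a path of indices one step at a time. At each step run the machine for the corresponding entry, reusing space, and record only the parity of the number of rejections. If the path ends at the required index, accept exactly when the parity is even. Otherwise branch into one accepting and one rejecting path. ∎

### B.2 Proof for Theorem 4.2

#### B.2.1 Main Argument

Let $m$ be an integer upper bound for $\mu(\rho(y))$, of the form $2^{\mathrm{poly}(|y|)}$ or $\mathrm{poly}(|y|)$ as appropriate. Put $\delta=m^{-7d-4}$.

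**A Rational Forward Pass.** Approximate the initial positions within $\delta$ by rationals. These depend only on $|y|$ and are computable in logspace. Replace ReLU, exp and softmax by the rational functions of Lemma B.8, and evaluate all other stages exactly. By Lemma B.7, the arguments stay in the required ranges and the sign of the output is unchanged.

Represent every number by an unreduced integer numerator and denominator. Each stage other than an inverse then takes a constant number of rounds of integer sums and products, with polynomially many terms. The sign of the output is the sign of its numerator times its denominator.

**Part 4.** Without inverses, all these integers have polynomially many bits, and (F1) evaluates them in $\mathsf{TC}^0$. In a one-layer network the output does not depend on $g$, so any inverse can be deleted.

**Part 1.** Put the entries of $M^\circ\odot S$ over the product of their denominators, and use
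$$B=\sum_{j=0}^{N-1}(-M^\circ\odot S)^j.$$
By (F2), Lemma B.6 and induction over the $d$ stages, all numerators and denominators are in $\mathsf{GapL}$. Hence $\mathcal L\in\mathsf{PL}$.

**Part 3.** If $\phi$ is a polynomial, expanding (1) gives $S_{ij}=a_i^\top b_j$. Here $a_i$ and $b_i$ have constant dimension and are polynomials in $(x_i,e_i)$. The identity persists in the rational forward pass, which evaluates polynomials exactly. Forward substitution gives, for $i>j$,
$$B_{ij}=-a_i^\top(I-b_{i-1}a_{i-1}^\top)\cdots(I-b_{j+1}a_{j+1}^\top)\,b_j.$$
After clearing denominators, a balanced tree computes this product by an arithmetic circuit of logarithmic depth. The other stages and the $\mathsf{AC}^0$ reduction also have such circuits. Hence $\mathcal L\in\mathsf{PNC}^1$.

**Part 2.** Now $m=\mathrm{poly}(|y|)$, and we use a different approximation of the forward pass. Let $V$ be a power of two, of polynomial size, that is at least $30$ times the total number of array entries. For each stage choose an independent uniform shift $s\in\{0,\frac1V,\dots,\frac{V-1}V\}$. Storing all shifts takes $O(\log|y|)$ bits.

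Define rounded arrays by applying each stage exactly to the earlier rounded arrays, and then rounding down to the grid $\delta(\mathbb Z+s)$. By Lemma B.7, the rounded output has the correct sign.

Before rounding, an entry depends only on the shifts of earlier stages. It therefore lies within $\delta/V$ of its grid with probability at most $3/V$. With probability at least $\frac9{10}$ this happens to no entry, and then any approximation within $\delta/V$ determines each rounded entry.

Given access to the earlier rounded arrays, such approximations are computable in quantum logspace. For an inverse this is (F4), whose hypothesis holds because the perturbed matrix and its inverse have polynomial norm, by (6). For the other stages it follows from Lemma B.8 and (F1). Taking a majority for each bit of the rounded entry, over polynomially many repetitions, makes the failure probability exponentially small.

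Whenever the classical control needs an entry of an earlier array, it recomputes that entry in separate workspace. The recursion has constant depth, so it uses logarithmic space and polynomially many calls. The total error probability is below $\frac13$, and $\mathcal L\in\mathsf{BQL}$. ∎

#### B.2.2 Auxiliary Results

**Lemma B.7 (Stability).** *Let $m\ge\mu(u)$ and $\delta\le m^{-7d-4}$. Suppose that each stage is applied to the perturbed earlier arrays and adds an error of at most $\delta$ per entry. Then every entry moves by at most $m^{-4}$, and the sign of the output is unchanged.*

*Proof.* Suppose the inputs of a stage move by at most $\beta\le m^{-4}$. Sums move by at most $m\beta$, products by $3m\beta$, and ReLU by $\beta$. Since the exact outputs are bounded by $m$, exponentials move by at most $2m\beta$ and reciprocals by $2m^2\beta$. Softmax entries change by a factor between $e^{-2\beta}$ and $e^{2\beta}$, so they move by at most $3\beta$. For an inverse, $\|B\|\le m^2$ and $\|\Delta\|\le m\beta$, so (6) gives $2m^5\beta$.

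All these bounds are at most $m^6\beta$. By induction, the error after $j$ stages is at most $m^{7j}\delta\le m^{-4}$. Finally, $|F(u)|\ge1/m$. ∎

**Lemma B.8 (Rational approximation).** *Let $m\ge\max(4,N)$ and $0<\delta<1$. On arguments in $[-2m,2m]$, ReLU and softmax are approximated within $\delta$ by rational functions. The same holds for exp on $[-2m,1+\ln m]$. Each approximation is a logspace-uniform expression of constant depth and size $\mathrm{poly}(N,\log(m/\delta))$, built from sums and products of unbounded fan-in and divisions by nonzero numbers.*

*Proof.* For ReLU, put
$$Q(x)=\prod_{j=-p}^p(2^j+x)^{2p},\qquad R_p(x)=\frac{xQ(x)}{Q(x)+Q(-x)}.$$
The denominator is positive. For $x\ge0$, the error at both $x$ and $-x$ is at most $xQ(-x)/Q(x)$, and every factor of $Q(-x)/Q(x)$ lies in $[0,1]$. If $2^{-p}\le x\le2^p$, the factor with $j=\lfloor\log_2x\rfloor$ is at most $9^{-p}$. The error is therefore at most $2^{-p}$ on $[-2^p,2^p]$.

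Let $\operatorname{clip}(x)=\mathrm{ReLU}(x+p)-\mathrm{ReLU}(x-p)-p$. Using $R_{4p}$ for both ReLUs, followed by a Taylor polynomial of degree $O(p)$, approximates $e^{\operatorname{clip}(x)}$ within $2^{-\Omega(p)}$ for $|x|\le2^p$. For $x\le p$, we have $|e^{\operatorname{clip}(x)}-e^x|\le e^{-p}$. This handles exp.

A softmax entry equals $1/\sum_l\exp(S_{il}-S_{ij})$. Clipping the differences changes it by at most $Ne^{-p}$. Indeed, if some difference exceeds $p$, both values are at most $e^{-p}$. Otherwise both denominators are at least $1$ and differ by at most $Ne^{-p}$. We then substitute the approximation of $e^{\operatorname{clip}}$, and take $p$ to be a sufficiently large multiple of $\lceil\log_2(m/\delta)\rceil$. ∎
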